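\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\var}{var}
\newcommand{\EXP}{\mathbb{E}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\sI}{\mathsf{I}}
\newcommand{\sN}{\mathsf{N}}
\newcommand{\sP}{\mathsf{P}}
\newcommand{\ALG}{\textup{\texttt{Net-CEBP}}}

\title{Optimal regret for learning to control network-coupled subsystems:
the role of the network spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the online control of $n$ linear quadratic Gaussian subsystems that
have unknown dynamics and interact through a known network. Sudhakara,
Mahajan, Nayyar, and Ouyang obtained a Bayesian regret of
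$\tilde O(n\sqrt T)$ over a horizon $T$. We give an algorithm whose regret is
$O(n+\sqrt{nT})$ in the worst case and is often much smaller. For regular
priors and networks it is Bayes optimal, up to an additive $O(n)$ transient
and a factor that depends on neither the network nor the horizon. Suppose the
coupling matrix has $m$ distinct eigenvalues and each subsystem has $d_x$
states and $d_u$ inputs. If $2d_u\le(\min\{m,5\}-2)d_x$, the regret is
$O(\log T)$ for almost every system. Otherwise, every policy has Bayesian
regret $\Omega(\sqrt T)$. For scalar subsystems on a large connected graph of
bounded degree, with a prior that allows arbitrarily weak coupling, the
optimal Bayesian regret is of order $(nT)^{1/3}$, up to the same transient.
\end{abstract}

\section{Introduction}

Vehicle platoons, thermal networks, and power grids are built from many copies
of one device, each affected by its neighbors. When the device model is
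unknown, the operator must learn it while running the network. Size then works
in two directions. A modeling error is paid for at every node, but every node
also supplies data.

Sudhakara, Mahajan, Nayyar, and Ouyang~\cite{smno} studied this problem for
linear quadratic Gaussian (LQG) subsystems. They split the network into
eigenmodes and ran a separate Thompson sampling learner for each nonzero mode,
with one more learner for the remaining modes. Their main theorem bounds the
Bayesian regret by
\begin{equation}\label{eq:old}
 \tilde O\bigl(\sigma_w^2\,\Tr(H_x)\,d_x^{0.5}(d_x+d_u)\sqrt T\bigr).
\end{equation}
Here $\sigma_w^2$ is the noise variance and $H_x$ is the $n\times n$ matrix
that couples the state costs; its trace is called $\alpha^{\mathcal G}$
in~\cite{smno}. For cost weights of order one, \eqref{eq:old} is
$\tilde O(n\sqrt T)$.

Separate learners leave two resources unused. All modes depend on the same
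four matrices, so their data can be pooled. Moreover, different modes have
different optimal gains, so an optimally controlled network runs several
feedback experiments at once. These experiments may make deliberate
exploration almost unnecessary. We quantify both effects.
\begin{enumerate}
\item We replace $\Tr(H_x)$ in the leading term of~\eqref{eq:old} by the
Frobenius norm $\|H_x\|_F$, replace $d_x+d_u$ by $d_u$, and remove the
logarithms. The bound holds for every parameter. The same algorithm satisfies
a finer bound in terms of an explicit spectral quantity $\Lambda_T(\theta)$
(Theorem~\ref{thm:upper}).
\item We prove a matching Bayesian lower bound whose constants are uniform
over networks and horizons (Theorem~\ref{thm:lower}).
\item We determine exactly which networks and dimensions give logarithmic
regret for generic systems (Theorem~\ref{thm:threshold}).
\item For scalar subsystems on graphs of bounded degree, we evaluate the
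optimal Bayesian regret and obtain the order $(nT)^{1/3}$
(Theorem~\ref{thm:scalar}).
\end{enumerate}

\paragraph{Related work}
For a single unstructured system, regret of order $\sqrt T$ is attained, up to
logarithms, by optimism~\cite{as} and by certainty equivalence with random
probing~\cite{mtr,sf,jp}. The optimal dimension factor is
$d_u\sqrt{d_x}$~\cite{sf}. The mean-field case of~\eqref{eq:old} goes back
to~\cite{gagrani}. For uncoupled systems with a shared representation, Lee et
al.~\cite{multi} obtain regret $\tilde O(\sqrt{T/n})$ per agent under an
excitation assumption. A gain of $\sqrt n$ from pooling is therefore familiar
in the uncoupled setting.

Structural knowledge can give polylogarithmic regret~\cite{ftm,cck,jp,lrm},
while parameter changes that are invisible under optimal feedback can force
regret $\sqrt T$~\cite{sf,zs}. The closest general results are recent.
Liu~\cite{liu1} shows that a condition called controller identifiability
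separates logarithmic from square-root local minimax regret in a fixed affine
family. Vignola, Zeilinger, and Lee~\cite{vzl} obtain $O(\log^2T)$ regret at
each system satisfying that condition. Liu~\cite{liu2} classifies minimax
exponents on fixed parameter sets, and gives a partially observed example with
rate $T^{1/3}$. The constants in these results depend on the instance or the
family. They do not give the optimal dependence on $n$ or the Bayesian regret,
and they do not decide which networks are identifiable. Our cube-root rate has
a different cause from the one in~\cite{liu2}: it comes from the prior mass of
weakly coupled systems, in a family whose minimax regret grows as $\sqrt T$.

We use several earlier ideas. The spectral decomposition is due to Gao and
Mahajan~\cite{gm}. That several feedback gains can replace external excitation
is classical~\cite{slg}, as is probing only when information is
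lacking~\cite{lw}. Our choice of probed modes is a barycentric
spanner~\cite{ak}. The lower bound combines the perturbation directions
of~\cite{sf}, the comparison between information and regret of~\cite{zs}, and
an averaged two-point argument of the kind used in~\cite[Sec.~6]{liu2}.

\paragraph{Organization}
Sections~\ref{sec:model} and~\ref{sec:spectral} give the model and its
decomposition. Section~\ref{sec:learning} states the algorithm and the general
bounds, which are proved in Section~\ref{sec:analysis}.
Section~\ref{sec:examples} treats particular networks, and
Section~\ref{sec:conclusion} lists the remaining questions. The longer proofs
of lemmas are in the Appendix.

\paragraph{Notation}
We write $\|\cdot\|$ for the Euclidean or operator norm and $[X;Y]$ for
vertical stacking. Balls $\mathcal B(\theta,\rho)$ are taken in the Frobenius
norm, and $\vol$ is Lebesgue measure. A quadratic form is identified with its
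symmetric matrix. A matrix is stable if its spectral radius is less than one.
We put $d=d_x+d_u$.

\section{Model of network-coupled subsystems}\label{sec:model}

\subsection{System model}
We use the model of~\cite{smno}. The network is described by a symmetric
matrix $M\in\reals^{n\times n}$. The states and inputs of the subsystems are
the columns of $x_t\in\reals^{d_x\times n}$ and $u_t\in\reals^{d_u\times n}$,
and
\[
 x_{t+1}=Ax_t+Bu_t+Dx_tM+Eu_tM+w_t,\qquad t\ge1 .
\]
The entries of the noise matrices are i.i.d.\ $\mathcal N(0,\sigma_w^2)$. The
columns of $x_1$ are independent centered Gaussian vectors with covariances
$\Xi^1,\dots,\Xi^n$, independent of the noise. The cost at time $t$ is
\[
 c_t=\Tr(x_t^\top Qx_tH_x)+\Tr(u_t^\top Ru_tH_u),
\]
where $H_x$ and $H_u$ are polynomials in $M$. The only unknown is
$\theta\in\reals^{2d\times d_x}$, defined by $\theta^\top=[A,B,D,E]$.

\subsection{Assumptions on the model}
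\begin{itemize}
\item[(A1)] $Q$, $R$, $H_x$, and $H_u$ are symmetric and positive definite.
\item[(A2)] $M$ has $m\ge2$ distinct eigenvalues.\footnote{If $m=1$, then $D$
and $E$ can be absorbed into $A$ and $B$. Theorem~\ref{thm:upper} holds with
the same proof after deleting their coordinates and probing one mode.}
\item[(A3)] $\theta$ belongs to a known compact set $\Theta$. On $\Theta$, the
pair $(A+\lambda D,B+\lambda E)$ is stabilizable for each eigenvalue $\lambda$
of $M$.
\end{itemize}

\subsection{Admissible policies and performance criterion}
A policy $\pi$ chooses $u_t$ from $(x_{1:t},u_{1:t-1})$, possibly at random.
Let $J(\theta)$ be the optimal long-run average cost when $\theta$ is known.
The regret at $\theta$ and the Bayesian regret are
\[
 R(T;\pi,\theta)=\EXP^\pi_\theta\sum_{t=1}^Tc_t-TJ(\theta),\qquad
 R(T;\pi)=\EXP\,R(T;\pi,\theta),
\]
where the last expectation is over a prior on $\Theta$.

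\section{Background on spectral decomposition}\label{sec:spectral}

\subsection{Decomposition of the dynamics and the cost}
We recall the decomposition of~\cite{gm}, using a complete orthonormal
eigenbasis $o_1,\dots,o_n$ of $M$. Let $\lambda_\ell$, $q_\ell$, $r_\ell$ be
the eigenvalues of $M$, $H_x$, $H_u$ on $o_\ell$. Define
$y^\ell_t=x_to_\ell$, $\nu^\ell_t=u_to_\ell$, $w^\ell_t=w_to_\ell$, and
\[
 A_\ell=A+\lambda_\ell D,\qquad B_\ell=B+\lambda_\ell E,\qquad
 R_\ell=(r_\ell/q_\ell)R .
\]
With $z^\ell_t=[y^\ell_t;\nu^\ell_t;\lambda_\ell y^\ell_t;\lambda_\ell\nu^\ell_t]$,
we have
\[
 y^\ell_{t+1}=A_\ell y^\ell_t+B_\ell\nu^\ell_t+w^\ell_t
 =\theta^\top z^\ell_t+w^\ell_t,\qquad
 c_t=\sum_\ell q_\ell\bigl[(y^\ell_t)^\top Qy^\ell_t
 +(\nu^\ell_t)^\top R_\ell\nu^\ell_t\bigr].
\]
The noises $w^\ell_t$ are i.i.d.\ $\mathcal N(0,\sigma_w^2I)$ over both $\ell$
and $t$.

\subsection{Planning solution}
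Let $S_\ell$ be the stabilizing solution of the discrete algebraic Riccati
equation for $(A_\ell,B_\ell,Q,R_\ell)$. Put
\[
 \Psi_\ell=R_\ell+B_\ell^\top S_\ell B_\ell,\qquad
 G_\ell=-\Psi_\ell^{-1}B_\ell^\top S_\ell A_\ell,\qquad
 F_\ell=A_\ell+B_\ell G_\ell .
\]
These matrices are functions of $\theta$ and satisfy
\begin{equation}\label{eq:ric}
 S_\ell=Q+G_\ell^\top R_\ell G_\ell+F_\ell^\top S_\ell F_\ell,\qquad
 R_\ell G_\ell+B_\ell^\top S_\ell F_\ell=0 .
\end{equation}
The feedback $\nu^\ell_t=G_\ell y^\ell_t$ is optimal, and
$J(\theta)=\sigma_w^2\sum_\ell q_\ell\Tr S_\ell$.

\section{Learning for network-coupled subsystems}\label{sec:learning}

\subsection{Stability assumption and constants}
We keep the stability assumption of~\cite{smno}, which is (A8) there.
\begin{itemize}
\item[(A4)] $A_\ell(\theta)+B_\ell(\theta)G_\ell(\phi)$ is stable for all
$\theta,\phi\in\Theta$ and all $\ell$.
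\end{itemize}
By compactness there is a number $\kappa\ge2$ such that, for all $i,\ell,t$
and all $\theta,\phi\in\Theta$,
\begin{equation}\label{eq:kappa}
\begin{gathered}
 \kappa^{-1}I\preceq Q,R_\ell\preceq\kappa I,\qquad
 \|A_\ell\|,\|B_\ell\|,\|S_\ell\|,\|G_\ell\|\le\kappa,\qquad
 \Xi^i\preceq\kappa\sigma_w^2I,\\
 \|(A_\ell(\theta)+B_\ell(\theta)G_\ell(\phi))^t\|\le\kappa(1-1/\kappa)^t .
\end{gathered}
\end{equation}
A constant $C_\kappa$ depends only on $\kappa$. Positive constants $c,C$
depend only on $\kappa,d_x,d_u$, unless stated otherwise. In particular, they
are the same for all networks and horizons with a given $\kappa$. Their values
may change from line to line.

\subsection{Information, loss, and probing}
Choose two modes $\ell_1,\ell_2$ that maximize
$|\lambda_{\ell_1}-\lambda_{\ell_2}|/\sqrt{q_{\ell_1}q_{\ell_2}}$. Only these
modes will be probed.

A vector $v=[\alpha^0;\beta^0;\alpha^1;\beta^1]\in\reals^{2d}$ represents a
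change in one row of $[A,B,D,E]$. We identify it with the affine functions
$\alpha(\lambda)=\alpha^0+\lambda\alpha^1$ and
$\beta(\lambda)=\beta^0+\lambda\beta^1$, and write
$\alpha_\ell=\alpha(\lambda_\ell)$ and $\beta_\ell=\beta(\lambda_\ell)$. Define
\[
 \sI_\theta(v)=\sum_\ell\|\alpha_\ell+G_\ell(\theta)^\top\beta_\ell\|^2,\qquad
 \sN(v)=\sum_\ell q_\ell\|\beta_\ell\|^2,\qquad
 \sP(v)=\sum_{\ell\in\{\ell_1,\ell_2\}}\frac{\|\beta_\ell\|^2}{q_\ell}.
\]
The form $\sI_\theta$ measures the information supplied by one step of optimal
control. The form $\sN$ measures the loss caused by an error in the input
matrices, and $\sP$ measures the information bought by one unit of probing
cost. Both $\sN(v)$ and $\sP(v)$ vanish exactly when $\beta\equiv0$, and
$\sI_\theta+\sP\succ0$.

Interpolate $\beta$ linearly between $\lambda_{\ell_1}$ and
$\lambda_{\ell_2}$. By the choice of these modes, the coefficient of
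$\beta_{\ell_j}$ in $\beta_\ell$ has magnitude at most
$\sqrt{q_\ell/q_{\ell_j}}$. Therefore
\begin{equation}\label{eq:span}
 \|\beta_\ell\|^2\le2q_\ell\sP(v),\qquad \sN\preceq2\|H_x\|_F^2\,\sP .
\end{equation}

For $\gamma,s\ge0$ let
\[
 f(\gamma,s)=\int_0^s\frac{du}{1+\gamma u}.
\]
Thus $f(0,s)=s$, and $f(\gamma,s)=\gamma^{-1}\log(1+\gamma s)$ for $\gamma>0$.
The quantity that governs the regret is
\begin{equation}\label{eq:Lambda}
 \Lambda_T(\theta)=\sup_{v:\,\sN(v)>0}
 f\Biggl(\frac{\sI_\theta(v)}{\sN(v)},\sqrt{\frac{T\,\sN(v)}{\sP(v)}}\Biggr).
\end{equation}
With $\gamma_\theta=\inf_{\sN(v)>0}\sI_\theta(v)/\sN(v)$,
inequality~\eqref{eq:span} gives
\begin{equation}\label{eq:simple}
 \Lambda_T(\theta)\le f\bigl(\gamma_\theta,\|H_x\|_F\sqrt{2T}\bigr)
 \le\|H_x\|_F\sqrt{2T}.
\end{equation}

\subsection{The learning algorithm}
For a model $\phi\in\Theta$ and an episode length $\tau$, define the probing
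budget
\begin{equation}\label{eq:budget}
 e(\phi,\tau)=\min\bigl\{e>0:\ d_x\sN\preceq e\,\sI_\phi+e^2\sP/\tau\bigr\}.
\end{equation}
This is the smallest budget for which the predicted loss from estimation error
is at most of the order of the probing cost. It can be found by bisection on
matrices of size $2d$. By~\eqref{eq:span},
\begin{equation}\label{eq:emax}
 e(\phi,\tau)\le\|H_x\|_F\sqrt{2d_x\tau}.
\end{equation}

The algorithm \ALG{} (certainty equivalence with balanced probing) starts from
any $\hat\theta_0\in\Theta$. Episode $k=0,1,\dots$ consists of the times
$\tau\le t<2\tau$, where $\tau=2^k$, and proceeds as follows.
\begin{enumerate}
\item Set $e_k=e(\hat\theta_k,\tau)$.
\item Apply $u_t=\sum_\ell\nu^\ell_to_\ell^\top$ with
$\nu^\ell_t=G_\ell(\hat\theta_k)y^\ell_t+\eta^\ell_t$. For
$\ell\in\{\ell_1,\ell_2\}$, the probes $\eta^\ell_t$ are fresh independent
$\mathcal N\bigl(0,\sigma_w^2e_k(\tau q_\ell)^{-1}I\bigr)$ vectors. For the
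other modes they are zero.
\item Let $\tilde\theta$ minimize
$\sum_\ell\sum_{t=\tau}^{2\tau-1}\|y^\ell_{t+1}-\phi^\top z^\ell_t\|^2$ over
all $\phi\in\reals^{2d\times d_x}$.
\item Let $\hat\theta_{k+1}$ be a point of $\Theta$ nearest to $\tilde\theta$
in the norm $\|\phi\|_q^2=\sum_\ell q_\ell\|[A_\ell(\phi),B_\ell(\phi)]\|_F^2$.
\end{enumerate}
Ties are broken measurably. The algorithm uses neither the horizon nor a
prior, and it is not told whether the system is identifiable.

\subsection{Regret bounds}
\begin{theorem}\label{thm:upper}
Under (A1)--(A4), for every $\theta\in\Theta$ and $T\ge1$,
\begin{align}
 R(T;\ALG,\theta)&\le\sigma_w^2\bigl[C_\kappa\,d_u\sqrt{d_x}\,\|H_x\|_F\sqrt T
   +C\Tr H_x\bigr],\label{eq:worst}\\
 R(T;\ALG,\theta)&\le C\sigma_w^2\bigl[\Lambda_T(\theta)+\|H_x\|\log T
   +\Tr H_x\bigr].\label{eq:inst}
\end{align}
\end{theorem}

\begin{remark}
Bound~\eqref{eq:worst} can be averaged over any prior, so it covers the
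setting of~\eqref{eq:old}. For weights of order one it reads
$O(n+\sqrt{nT})$. The term $\Tr H_x$ has the size of the initial transient,
which can affect even a controller that knows $\theta$. We do not need the
truncated Gaussian priors of~\cite{smno}, or its assumption (A5) on the kernel
of $M$.
\end{remark}

The lower bound needs two regularity conditions. We enlarge $\kappa$ if
necessary.
\begin{itemize}
\item[(A5)] $\|M\|\le\kappa$,
$\max_\ell\lambda_\ell-\min_\ell\lambda_\ell\ge1/\kappa$, and
$1/\kappa\le q_\ell\le\kappa$ for all $\ell$.
\item[(A6)] $\Theta$ is convex and contains a ball of radius $1/\kappa$. On
$\Theta$, we have $\|A_\ell\|\ge1/\kappa$ for all $\ell$, and the prior has a
density with values in $[1/\kappa,\kappa]$.
\end{itemize}
The matrices $A_\ell$ may be singular. For example, if $H_u=H_x$ and (A5)
holds, all conditions on $\Theta$ are met, uniformly in the network, by a
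small ball around any stabilizable system with $A\ne0$, $D=0$, and $E=0$.

\begin{theorem}\label{thm:lower}
Under (A1)--(A6), every policy $\pi$ and every $T\ge1$ satisfy
\begin{align*}
 R(T;\pi)&\ge\sigma_w^2\bigl[c\,\bigl(\EXP\Lambda_T(\theta)+\log T\bigr)-Cn\bigr],\\
 \sup_{\theta\in\Theta}R(T;\pi,\theta)&\ge
 \sigma_w^2\Bigl[c\,\Bigl(\sup_{\theta\in\Theta}\Lambda_T(\theta)+\log T\Bigr)-Cn\Bigr].
\end{align*}
\end{theorem}

\begin{remark}
Together with~\eqref{eq:inst}, this shows that \ALG{} is both Bayes optimal
and minimax optimal, up to a constant factor and an additive $O(n)$. If
$H_u=H_x$, $D=0$, and $E=0$, all gains equal one matrix $G$. A constant
$\beta$ and $\alpha=-G^\top\beta$ then give $\Lambda_T\ge c\sqrt{nT}$. Hence
the worst-case order $\sqrt{nT}$ cannot be improved on any network satisfying
(A5).
\end{remark}

\begin{theorem}\label{thm:threshold}
Fix the network and the costs, and assume (A1)--(A4). Consider the condition
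\begin{equation}\label{eq:threshold}
 2d_u\le(\min\{m,5\}-2)\,d_x .
\end{equation}
\begin{enumerate}
\item If~\eqref{eq:threshold} holds, then $R(T;\ALG,\theta)=O(\log T)$ for
Lebesgue almost every $\theta\in\Theta$. Moreover, $R(T;\ALG)=o(\sqrt T)$ for
every prior that has a density.
\item If~\eqref{eq:threshold} fails and (A5)--(A6) hold, then
$\inf_\pi R(T;\pi)=\Omega(\sqrt T)$.
\end{enumerate}
\end{theorem}

\begin{remark}
Three distinct eigenvalues suffice when $d_u\le d_x/2$, four when
$d_u\le d_x$, and five when $d_u\le3d_x/2$. For larger $d_u$ no network
suffices. Counting equations and unknowns does not reveal this last
restriction.
\end{remark}

\section{Regret analysis}\label{sec:analysis}

By scaling the states and inputs, we take $\sigma_w=1$ from now on. For a
given policy, put
\[
 \varepsilon^\ell_t=\nu^\ell_t-G_\ell(\theta)y^\ell_t,\qquad
 g_t(\theta)=\sum_\ell q_\ell\EXP_\theta\|\varepsilon^\ell_t\|^2,\qquad
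 \Gamma(\theta)=\sum_{t<T}g_t(\theta).
\]
The next two lemmas are proved in Appendix~\ref{app:prelim}.

\begin{lemma}\label{lem:excess}
For every policy,
$c\,\Gamma(\theta)-C\Tr H_x\le R(T;\pi,\theta)
\le C_\kappa\sum_{t\le T}g_t(\theta)+C\Tr H_x$.
\end{lemma}

\begin{lemma}\label{lem:pert}
For $\phi,\phi'\in\Theta$ let
$\Delta_\ell=[A_\ell,B_\ell](\phi')-[A_\ell,B_\ell](\phi)$. Then
\begin{equation}\label{eq:lip}
 \|G_\ell(\phi')-G_\ell(\phi)\|_F\le C_\kappa\|\Delta_\ell\|_F .
\end{equation}
Under (A5)--(A6), for each $\theta\in\Theta$ there are linear maps
$\mathcal D_\ell$ such that, for all $\phi,\phi'\in\Theta$,
$\alpha\in\reals^{d_x}$, and $\beta\in\reals^{d_u}$,
\begin{align}
 \|G_\ell(\phi')-G_\ell(\phi)-\mathcal D_\ell(\Delta_\ell)\|_F
 &\le C(\|\phi-\theta\|_F+\|\phi'-\theta\|_F)\|\Delta_\ell\|_F,\label{eq:taylor}\\
 \sum_\xi\|\mathcal D_\ell(\xi[\alpha^\top,\beta^\top])\|_F^2
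 &\ge c\|\beta\|^2-C\|\alpha+G_\ell(\theta)^\top\beta\|^2.\label{eq:sens}
\end{align}
The sum is over the coordinate vectors $\xi$ of $\reals^{d_x}$.
\end{lemma}

\subsection{Bound on the loss from estimation}
Fix the true parameter $\theta$ and let $K=\lfloor\log_2T\rfloor$. For \ALG{},
define
\[
 L_k=2^k\sum_\ell q_\ell\|G_\ell(\hat\theta_k)-G_\ell(\theta)\|_F^2 .
\]
\begin{lemma}\label{lem:est}
Under \ALG{},
\begin{align}
 \sum_{t\le T}g_t(\theta)&\le C_\kappa\sum_{k\le K}\EXP[L_k+d_ue_k]+C\Tr H_x,
 \label{eq:split}\\
 \EXP L_{k+1}&\le C_\kappa d_u\EXP e_k+C\|H_x\|+C2^{-k}\Tr H_x.\label{eq:est}
\end{align}
\end{lemma}
The proof is in Appendix~\ref{app:est}.

\subsection{Bound on the probing budget}
The algorithm computes its budget from an estimate. We compare it with the
budget $e_k^*=e(\theta,2^k)$ of the true model.

\begin{lemma}\label{lem:budget}
On every sample path, $e_k\le2e_k^*+2\sqrt{e_k^*L_k}$. Moreover,
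$\sum_{k\le K}e_k^*\le C\Lambda_T(\theta)$.
\end{lemma}
\begin{proof}
Let $\tau=2^k$. By~\eqref{eq:span},
\[
 \sI_\theta(v)\le2\sI_{\hat\theta_k}(v)
 +2\sum_\ell\|G_\ell(\hat\theta_k)-G_\ell(\theta)\|^2\|\beta_\ell\|^2
 \le2\sI_{\hat\theta_k}(v)+4L_k\sP(v)/\tau .
\]
Hence
$d_x\sN\preceq2e_k^*\sI_{\hat\theta_k}+((e_k^*)^2+4e_k^*L_k)\sP/\tau$. So
$2e_k^*+2\sqrt{e_k^*L_k}$ is feasible in~\eqref{eq:budget} for
$\phi=\hat\theta_k$.

Since $\sI_\theta+\sP\succ0$, some basis $v_1,\dots,v_{2d}$ is orthogonal for
both $\sI_\theta$ and $\sP$. Also
$\sN(\sum_ja_jv_j)\le2d\sum_ja_j^2\sN(v_j)$. Thus $e$ is feasible for
$\phi=\theta$ as soon as
$2dd_x\sN(v_j)\le e\sI_\theta(v_j)+e^2\sP(v_j)/\tau$ for every $j$. Discard
the indices with $\sN(v_j)=0$. For the others, put
$\gamma_j=\sI_\theta(v_j)/\sN(v_j)$ and
$s_{jk}=\sqrt{2^k\sN(v_j)/\sP(v_j)}$. Then
\[
 e_k^*\le2dd_x\sum_j\min\{1/\gamma_j,s_{jk}\}
 \le C\sum_j\int_{s_{jk}/\sqrt2}^{s_{jk}}\frac{du}{1+\gamma_ju}.
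\]
For fixed $j$, these intervals have disjoint interiors. Their total
contribution is at most $f(\gamma_j,s_{jK})\le\Lambda_T(\theta)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}
Let $\bar e=\sum_{k\le K}\EXP e_k$ and $\bar L=\sum_{k\le K}\EXP L_k$; both
are finite. Put $b=\Tr H_x+\|H_x\|\log T$. Since $L_0\le C\Tr H_x$,
Lemmas~\ref{lem:excess} and~\ref{lem:est} give
\[
 \bar L\le C_\kappa d_u\bar e+Cb,\qquad
 R(T;\ALG,\theta)\le C_\kappa d_u\bar e+Cb .
\]
By~\eqref{eq:emax}, $\bar e\le5\|H_x\|_F\sqrt{d_xT}$. Also
$C\log T\le\sqrt T+C'$ for a constant $C'$, and
$\|H_x\|\le\|H_x\|_F\le\Tr H_x$. This proves~\eqref{eq:worst}.

Lemma~\ref{lem:budget} and the Cauchy--Schwarz inequality give
\[
 \bar e\le C\Lambda_T+C\sqrt{\Lambda_T(\bar e+b)}
 \le C\Lambda_T+\tfrac12(\bar e+b).
\]
Thus $\bar e\le C\Lambda_T+b$, which proves~\eqref{eq:inst}. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}
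We start with a local bound, proved in Appendix~\ref{app:local}.

\begin{lemma}\label{lem:local}
Assume (A1)--(A6). Let $\theta\in\Theta$, $0<\rho\le1$, and
$\mathcal C=\Theta\cap\mathcal B(\theta,\rho)$. Let $v\in\reals^{2d}$ and
$\xi\in\reals^{d_x}$ be unit vectors. Suppose $\sI_\phi(v)\le\iota$ on
$\mathcal C$, and
\[
 \sum_\ell\|G_\ell(\phi+hv\xi^\top)-G_\ell(\phi)\|_F^2\ge\chi h^2
\]
whenever both parameters lie in $\mathcal C$. Then, for every policy,
\begin{equation}\label{eq:local}
 \int_{\mathcal C}\Gamma(\phi)\,d\phi\ge c\vol\mathcal B(\theta,\rho)\,
 \min\Bigl\{\rho^{-2},\ \sum_{t=2}^{T-1}\frac{\chi}{t\iota+\rho^{-2}}\Bigr\}.
\end{equation}
\end{lemma}

Put $U(\theta)=\Lambda_T(\theta)+\log T$. We choose a small constant $c_1$ and
then a large constant $C_1$. Fix $\theta$ with $U=U(\theta)\ge C_1n$, and let
$\rho=c_1U^{-1/2}$. Since $U\le C\sqrt{nT}$, a large $C_1$ forces $T\ge3$. We
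claim that
\begin{equation}\label{eq:claim}
 U(\phi)\le4U\ \text{ on }\Theta\cap\mathcal B(\theta,5\rho),\qquad
 \int_{\Theta\cap\mathcal B(\theta,\rho)}\Gamma\ge cU\vol\mathcal B(\theta,\rho).
\end{equation}

\emph{Step 1: $U$ varies slowly.}
Take $\phi\in\Theta\cap\mathcal B(\theta,5\rho)$ and any $v$ with $\sN(v)>0$.
Write
\[
 \gamma=\sI_\theta(v)/\sN(v),\qquad\gamma'=\sI_\phi(v)/\sN(v),\qquad
 s=\sqrt{T\sN(v)/\sP(v)}.
\]
By~\eqref{eq:lip} and the triangle inequality,
$|\sqrt{\gamma'}-\sqrt\gamma|\le C\rho$. Also
$1/U\le1/f(\gamma,s)\le\gamma+1/s$. For small $c_1$ we obtain
$(\sqrt{\gamma'}-\sqrt\gamma)^2\le(\gamma+1/s)/4$, and hence
\begin{equation}\label{eq:slow}
 \gamma'\le3(\gamma+1/s),\qquad\gamma\le4\gamma'+1/s .
\end{equation}
The second inequality gives $1+\gamma u\le4(1+\gamma'u)$ for $u\le s$. So
$f(\gamma',s)\le4f(\gamma,s)$, which proves the first part
of~\eqref{eq:claim}.

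\emph{Step 2: the case $\Lambda_T(\theta)<C_1\log T$.}
Taking $\alpha=-G_\ell^\top\beta$ in~\eqref{eq:sens} shows that every
$\mathcal D_\ell$ has norm at least $c$. Averaging over coordinate matrices,
we find coordinate vectors $\xi\in\reals^{d_x}$ and $v_0\in\reals^d$ with
$\sum_\ell\|\mathcal D_\ell(\xi v_0^\top)\|_F^2\ge cn$. By~\eqref{eq:taylor},
for small $c_1$, Lemma~\ref{lem:local} applies with $v=[v_0;0]$, $\chi=cn$,
and $\iota=Cn$. The sum in~\eqref{eq:local} is at least
\[
 c\sum_{t=2}^{T-1}\frac1{t+\log T}\ge c\log T\ge cU .
\]

\emph{Step 3: the case $\Lambda_T(\theta)\ge C_1\log T$.}
Choose a unit vector $v$ with $f(\gamma,s)\ge U/3$. Then $s\ge U/3\ge1$, and
$s^2\le2\kappa^2nT$ by~\eqref{eq:span}. We have
\[
 \tfrac16C_1(n+\log T)\min\{\gamma,1\}\le f(\gamma,s)\min\{\gamma,1\}
 \le\log(1+s)\le C(n+\log T).
\]
Thus $\gamma$ is as small as we wish when $C_1$ is large.
Summing~\eqref{eq:sens} over $\ell$ then gives a coordinate vector $\xi$ with
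\[
 \sum_\ell\|\mathcal D_\ell(\xi[\alpha_\ell^\top,\beta_\ell^\top])\|_F^2\ge c\,\sN(v).
\]
Also
$\sum_\ell(\|\alpha_\ell\|^2+\|\beta_\ell\|^2)\le C(\sI_\theta+\sN)(v)\le C\sN(v)$.
By~\eqref{eq:taylor} and~\eqref{eq:slow}, for small $c_1$,
Lemma~\ref{lem:local} applies with $\chi=c\,\sN(v)$ and
$\iota=3(\gamma+1/s)\sN(v)$.

Assumption (A5) implies $|\lambda_{\ell_1}-\lambda_{\ell_2}|\ge\kappa^{-3}$.
Interpolation at these two points gives
$1=\|v\|^2\le C(\sI_\theta+\sP)(v)$, that is, $1/\sN(v)\le C(\gamma+T/s^2)$.
Since $\rho^{-2}\le Cs$, the sum in~\eqref{eq:local} is at least a constant
times
\[
 \sum_{t=2}^{T-1}\frac1{\gamma t+T/s+\gamma s}
 \ge c\int_0^T\frac{dt}{\gamma t+T/s+\gamma s}
 =c\,f\Bigl(\gamma,\frac s{1+\gamma s^2/T}\Bigr)
 \ge c\Bigl(f(\gamma,s)-\frac{s^2}T\Bigr).
\]
The first inequality uses $s\ge1$ and $T\ge3$. The last is immediate for
$\gamma=0$; otherwise it follows from
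$f(\gamma,s)-f(\gamma,s/a)\le\gamma^{-1}\log a$ for $a\ge1$. Finally,
$s^2/T\le2\kappa^2n\le U/6$ for large $C_1$. This completes the proof
of~\eqref{eq:claim}.

\emph{Step 4: covering.}
Consider the balls $\mathcal B(\theta,\rho)$ centered at the points of
$\{U\ge C_1n\}$. By the Vitali covering lemma, some countable disjoint
subfamily covers this set after the radii are multiplied by five.
Summing~\eqref{eq:claim} over that subfamily gives
\[
 \int_\Theta U\le C_1n\vol\Theta+C\int_\Theta\Gamma .
\]
The density bounds and Lemma~\ref{lem:excess} yield the Bayesian inequality.
Also, \eqref{eq:claim} gives $\sup U\le C_1n+C\sup\Gamma$, which yields the
minimax inequality. \qed

\subsection{Proof of Theorem~\ref{thm:threshold}}
The theorem reduces to a rank computation, carried out in
Appendix~\ref{app:rank}.

\begin{lemma}\label{lem:rank}
Fix $m\ge2$ distinct real numbers $\lambda_j$ and positive numbers
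$\varrho_j$. Let $\mathcal U$ be the set of $\theta$ for which all pairs
$(A+\lambda_jD,B+\lambda_jE)$ are stabilizable. Let $G_j$ be their optimal
gains for the costs $(Q,\varrho_jR)$. Consider the equations
\begin{equation}\label{eq:kernel}
 \alpha(\lambda_j)+G_j^\top\beta(\lambda_j)=0,\qquad j=1,\dots,m,
\end{equation}
in affine functions $\alpha,\beta$. If~\eqref{eq:threshold} holds, they have
only the zero solution for almost every $\theta\in\mathcal U$. Otherwise they
have a solution with $\beta\not\equiv0$ for every $\theta\in\mathcal U$.
\end{lemma}

If~\eqref{eq:threshold} holds, then $\sI_\theta\succ0$, and so
$\gamma_\theta>0$, almost everywhere. Inequalities~\eqref{eq:simple}
and~\eqref{eq:inst} give logarithmic regret. Since $\Lambda_T/\sqrt T$ is
bounded, dominated convergence gives $\EXP\Lambda_T=o(\sqrt T)$.

If~\eqref{eq:threshold} fails, each $\theta$ has a direction with
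$\sI_\theta(v)=0<\sN(v)$. As $\sN\succeq(\min_\ell q_\ell)^2\sP$, we get
$\Lambda_T(\theta)\ge\sqrt T/\kappa$. Theorem~\ref{thm:lower} completes the
proof. \qed

\section{Some examples}\label{sec:examples}

\subsection{Mean-field system}
Let $M$ have all entries equal to $1/n$, and let $H_x=H_u=(I+aM)/n$ for a
fixed $a>0$. The bound in~\cite{smno} is $\tilde O((1+1/n)\sqrt T)$. Here
$\Tr H_x=1+a/n$ and $\|H_x\|_F\le(1+a)/\sqrt n$, so~\eqref{eq:worst} gives
$O(1+\sqrt{T/n})$.

There are two distinct eigenvalues. For any constant $\beta\ne0$ we can
therefore choose an affine $\alpha$ with $\sI_\theta(v)=0$. Apply
Theorem~\ref{thm:lower} after multiplying the cost by $n$. Under (A6), it
shows that every policy has Bayesian regret at least $c\sqrt{T/n}-C$.

\subsection{Networks of bounded degree}
Consider connected simple graphs with maximum degree at most $\bar d$, and let
$M$ be the adjacency matrix divided by $\bar d$. Then $\|M\|\le1$. In this
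subsection $\Theta,Q,R,\bar d$, and $\kappa$ are fixed. Constants may depend
on them, but not on the graph or on $T$.

If $n>\sum_{j<k}\bar d^{\,j}$, every polynomial $p$ of degree at most $k$
satisfies
\begin{equation}\label{eq:hankel}
 \frac1n\sum_\ell p(\lambda_\ell)^2\ge c_k\|p\|^2,
\end{equation}
where $\|p\|$ is the Euclidean norm of its coefficients and $c_k>0$ depends
only on $k$ and $\bar d$. Indeed, each vertex $i$ has vertices
$i_0,\dots,i_k$ at distances $0,\dots,k$ from it. The entries $p(M)_{ii_j}$
are obtained from the coefficients of $p$ by a triangular matrix. This matrix
has entries in $[0,1]$ and diagonal entries at least $\bar d^{-k}$. So each
row of $p(M)$ has squared norm at least $c_k\|p\|^2$. Summing over the rows
proves~\eqref{eq:hankel}.

\begin{corollary}
Assume (A1)--(A4) and $2d_u\le3d_x$. Let the polynomials defining $H_x,H_u$ be
fixed and positive on $[-1,1]$. Suppose $(A+\lambda D,B+\lambda E)$ is
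stabilizable for all $\theta\in\Theta$ and $|\lambda|\le1$. For almost every
$\theta\in\Theta$ there are $n_\theta$ and $C_\theta$ such that
\[
 R(T;\ALG,\theta)\le C_\theta(n+\log T)
\]
for every $T$ and every such graph with $n\ge n_\theta$.
\end{corollary}
\begin{proof}
By~\eqref{eq:simple} and~\eqref{eq:inst}, it is enough to bound
$\gamma_\theta$ away from zero. Suppose $\gamma_\theta\to0$ along graphs with
$n\to\infty$. Then there are unit vectors $v$ with $\sI_\theta(v)/n\to0$.
Along a subsequence these vectors converge, and the empirical distributions of
the eigenvalues converge weakly to a measure $\mu$. By~\eqref{eq:hankel},
$\mu$ has infinite support.

Let $G(\lambda)$ be the optimal gain for eigenvalue $\lambda$. It is real
analytic on $[-1,1]$; see Appendix~\ref{app:rank}. The limiting vector
satisfies $\alpha+G^\top\beta=0$ on the support of $\mu$, and hence on
$[-1,1]$. Lemma~\ref{lem:rank}, applied at five fixed points, excludes this
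for almost every $\theta$.
\end{proof}

For scalar subsystems we can describe the exceptional set and compute its
effect on the Bayesian regret.

\begin{theorem}\label{thm:scalar}
Assume (A1)--(A6). Let $d_x=d_u=1$, $H_u=H_x$, and $AB\ne0$ on $\Theta$. On
every such graph with $n>1+\bar d+\bar d^2+\bar d^3$, the following hold.
\begin{enumerate}
\item If $(D,E)\ne(0,0)$, then $R(T;\ALG,\theta)\le C_\theta(n+\log T)$.
\item $R(T;\ALG)\le C\bigl(n+(nT)^{1/3}\bigr)$.
\item If the interior of $\Theta$ contains a point with $D=E=0$, then
$R(T;\pi)\ge c\,(nT)^{1/3}-Cn$ for every policy $\pi$.
\end{enumerate}
\end{theorem}

The exponent arises because a coupling of size $\epsilon$ typically gives
$\gamma_\theta$ of order $\epsilon^6$, while couplings of size at most
$\epsilon$ have prior mass of order $\epsilon^2$. The precise statement is the
following lemma, proved in Appendix~\ref{app:scalar}.

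\begin{lemma}\label{lem:scalar}
In the setting of Theorem~\ref{thm:scalar}:
\begin{enumerate}
\item for each $\epsilon_0>0$, $\gamma_\theta\ge c(\epsilon_0)>0$ whenever
$\|(D,E)\|\ge\epsilon_0$;
\item $\vol\{\theta\in\Theta:\gamma_\theta\le u\}\le Cu^{1/3}$ for all $u>0$;
\item under the hypothesis of part~3 of the theorem,
$\Lambda_T\ge c\sqrt{nT}$ on a subset of $\Theta$ of volume at least
$c\,(nT)^{-1/6}$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:scalar}]
Part~1 follows from the first assertion of the lemma, \eqref{eq:simple},
and~\eqref{eq:inst}. The second assertion gives
\[
 \EXP\frac1{1+\gamma_\theta u}
 \le\int_0^1\PR\Bigl(\gamma_\theta\le\frac1{au}\Bigr)da\le Cu^{-1/3}.
\]
Integrating over $0\le u\le C\sqrt{nT}$ yields
$\EXP\Lambda_T\le C(nT)^{1/3}$, and part~2 follows from~\eqref{eq:inst}. The
third assertion gives $\EXP\Lambda_T\ge c\,(nT)^{1/3}$, so part~3 follows from
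Theorem~\ref{thm:lower}.
\end{proof}

\section{Conclusion}\label{sec:conclusion}
For regular priors and networks, the spectral quantity~\eqref{eq:Lambda}
determines the optimal regret up to constant factors and an $O(n)$ transient.
One algorithm attains this order by pooling all modes and probing two of them.
The examples exhibit the orders $\sqrt{nT}$, $(nT)^{1/3}$, and $\log T$, in
place of the earlier $\tilde O(n\sqrt T)$.

Some questions remain. We have tracked the subsystem dimensions only in the
leading term of~\eqref{eq:worst}. Like~\cite{smno}, we assume identical
subsystems and mutual stabilization on $\Theta$. Finally, our algorithm uses
certainty equivalence, and we have not determined whether Thompson sampling
with a joint posterior attains the same bounds.

\begin{thebibliography}{99}
\bibitem{smno} S. Sudhakara, A. Mahajan, A. Nayyar, and Y. Ouyang, ``Scalable
regret for learning to control network-coupled subsystems with unknown
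dynamics,'' arXiv:2108.07970, 2021.
\bibitem{as} Y. Abbasi-Yadkori and C. Szepesv\'ari, ``Regret bounds for the
adaptive control of linear quadratic systems,'' in \emph{COLT}, 2011.
\bibitem{mtr} H. Mania, S. Tu, and B. Recht, ``Certainty equivalence is
efficient for linear quadratic control,'' in \emph{NeurIPS}, 2019.
\bibitem{sf} M. Simchowitz and D. J. Foster, ``Naive exploration is optimal
for online LQR,'' in \emph{ICML}, 2020.
\bibitem{jp} Y. Jedra and A. Proutiere, ``Minimal expected regret in linear
quadratic control,'' in \emph{AISTATS}, 2022.
\bibitem{gagrani} M. Gagrani, S. Sudhakara, A. Mahajan, A. Nayyar, and
Y. Ouyang, ``Thompson sampling for linear quadratic mean-field teams,''
arXiv:2011.04686, 2020.
\bibitem{multi} B. D. Lee, L. F. Toso, T. T. Zhang, J. Anderson, and N. Matni,
``Regret analysis of multi-task representation learning for linear-quadratic
adaptive control,'' arXiv:2407.05781, 2024.
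\bibitem{ftm} M. K. S. Faradonbeh, A. Tewari, and G. Michailidis, ``On
adaptive linear-quadratic regulators,'' \emph{Automatica}, 2020.
\bibitem{cck} A. Cassel, A. Cohen, and T. Koren, ``Logarithmic regret for
learning linear quadratic regulators efficiently,'' in \emph{ICML}, 2020.
\bibitem{lrm} B. D. Lee, A. Rantzer, and N. Matni, ``Nonasymptotic regret
analysis of adaptive linear quadratic control with model misspecification,''
in \emph{L4DC}, 2024.
\bibitem{zs} I. Ziemann and H. Sandberg, ``Regret lower bounds for learning
linear quadratic Gaussian systems,'' arXiv:2201.01680, 2022.
\bibitem{liu1} Z. Liu, ``Controller identifiability: The boundary between
logarithmic and square-root local minimax regret in structured adaptive LQR,''
arXiv:2609.37063, 2026.
\bibitem{vzl} L. Vignola, M. Zeilinger, and B. D. Lee, ``Polylogarithmic
regret via certainty equivalence in degenerate LQR,'' arXiv:2611.21927, 2026.
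\bibitem{liu2} Z. Liu, ``Minimax regret rates for adaptive LQG control on
fixed parameter sets,'' arXiv:2611.01739, 2026.
\bibitem{gm} S. Gao and A. Mahajan, ``Optimal control of network-coupled
subsystems: Spectral decomposition and low-dimensional solutions,''
\emph{IEEE Trans. Control Netw. Syst.}, 2022.
\bibitem{slg} T. S\"oderstr\"om, L. Ljung, and I. Gustavsson,
``Identifiability conditions for linear multivariable systems operating under
feedback,'' \emph{IEEE Trans. Autom. Control}, 1976.
\bibitem{lw} T. L. Lai and C. Z. Wei, ``Asymptotically efficient self-tuning
regulators,'' \emph{SIAM J. Control Optim.}, 1987.
\bibitem{ak} B. Awerbuch and R. Kleinberg, ``Online linear optimization and
adaptive routing,'' \emph{J. Comput. Syst. Sci.}, 2008.
\bibitem{janson} S. Janson, \emph{Gaussian Hilbert Spaces}. Cambridge
University Press, 1997.
\bibitem{lang} S. Lang, \emph{Algebra}, 3rd ed. Springer, 2002.
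\end{thebibliography}

\appendices

\section{Preliminary results}\label{app:prelim}

We use two facts about Gaussian vectors. If $X\sim\mathcal N(\mu,\Sigma)$,
then $\var\|X\|^2=2\Tr\Sigma^2+4\mu^\top\Sigma\mu$. Consequently,
\begin{equation}\label{eq:gauss}
 \var\|X\|^2\le4\|\Sigma\|\,\EXP\|X\|^2,\qquad
 \EXP\|X\|^4\le3(\EXP\|X\|^2)^2 .
\end{equation}
Also, every polynomial $p$ of degree at most two satisfies
$\EXP p(X)^4\le81(\EXP p(X)^2)^2$, by hypercontractivity~\cite[Ch.~5]{janson}.

\begin{proof}[Proof of Lemma~\ref{lem:excess}]
If some input up to time $T$ has infinite second moment, then the regret and
$\sum_{t\le T}g_t$ are both infinite. Otherwise put
\[
 W_t=\sum_\ell q_\ell\EXP(y^\ell_t)^\top S_\ell y^\ell_t,\qquad
 \tilde g_t=\sum_\ell q_\ell\EXP(\varepsilon^\ell_t)^\top\Psi_\ell\varepsilon^\ell_t .
\]
Then $g_t/\kappa\le\tilde g_t\le C_\kappa g_t$ and $W_1,J\le C\Tr H_x$.
Completing the square with~\eqref{eq:ric} gives
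\[
 \EXP c_t=\tilde g_t+J+W_t-W_{t+1}.
\]
Summing over $t$ proves the upper bound.

We also have $\EXP c_t\ge\kappa^{-2}W_t$. Give the preceding identity the
weight $\omega_t=1-(1-\kappa^{-2})^{T-t}$, give this inequality the weight
$1-\omega_t$, and sum over $t\le T$. The terms $W_2,\dots,W_{T+1}$ cancel, and
$W_1$ has a nonnegative coefficient. Therefore
\[
 \sum_{t\le T}\EXP c_t\ge\sum_{t\le T}\omega_t(\tilde g_t+J)
 \ge\kappa^{-2}\sum_{t<T}\tilde g_t+(T-\kappa^2)J . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pert}]
Drop the index $\ell$, and use primes for matrices at $\phi'$.
By~\eqref{eq:ric}, $S=Q+G^\top RX+F^\top S(A+BX)$ for every $X$. Apply this at
$\phi'$ with $X=G$. Apply its transpose at $\phi$ with $X=G'$. Subtraction
gives
\begin{equation}\label{eq:sylv}
 S'-S=F'^\top(S'-S)F+F'^\top S'\Delta[I;G]+(\Delta[I;G'])^\top SF .
\end{equation}
The definition of $G'$ and~\eqref{eq:ric} also give
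\begin{equation}\label{eq:gain}
 \Psi'(G'-G)=-(B'-B)^\top S'F-B^\top(S'-S)F-B'^\top S'\Delta[I;G].
\end{equation}
By~\eqref{eq:kappa}, the map $X\mapsto X-F'^\top XF$ has an inverse of norm at
most $C_\kappa$ for the Frobenius norm. Thus
$\|S'-S\|_F\le C_\kappa\|\Delta\|_F$, and~\eqref{eq:lip} follows.

Equations~\eqref{eq:sylv} and~\eqref{eq:gain} express $G'-G$ as a linear map
of $\Delta$. Under (A5), the bounds just proved show that this map is
Lipschitz in $(\phi,\phi')$. Let $\mathcal D$ be its value at
$(\theta,\theta)$. Then~\eqref{eq:taylor} holds. The same two equations show
that, at $\theta$,
\[
 \|\Psi\,\mathcal D(\xi[\alpha^\top,\beta^\top])+\beta\xi^\top SF\|_F
 \le C\|\alpha+G^\top\beta\| .
\]
Now $\sum_\xi\|\beta\xi^\top SF\|_F^2=\|\beta\|^2\|SF\|_F^2$. Since
$S\succeq Q$ and $A=(I+BR^{-1}B^\top S)F$, assumption (A6) gives
$\|SF\|_F\ge c$. This proves~\eqref{eq:sens}.
\end{proof}

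\section{Proof of Lemma~\ref{lem:est}}\label{app:est}

Let $\tau=2^k$. We write $\EXP_k$ and $\PR_k$ for conditioning on the initial
state and on all noises and probes before time $\tau$.

\emph{1) Proof of~\eqref{eq:split}.}
An interval of $j\ge1$ consecutive times meets at most $2+\log_2j$ episodes.
By~\eqref{eq:kappa}, on every sample path the closed-loop transition matrix of
a mode over that interval has norm at most
\[
 \kappa^{2+\log_2j}(1-1/\kappa)^j\le C_\kappa\bigl(1-1/(2\kappa)\bigr)^j .
\]
Using these matrices, write $y^\ell_t=\bar y^\ell_t+\tilde y^\ell_t$. Here
$\tilde y$ is the response to the probes, and $\bar y$ is the response to the
initial state and the noise. The pathwise bound implies
\[
 \EXP\|\bar y^\ell_t\|^4\le C,\qquad
 \sum_{t\le T}\|\tilde y^\ell_t\|^2\le C_\kappa\sum_{t\le T}\|\eta^\ell_t\|^2 .
\]

In episode $k$ we have
$\varepsilon^\ell_t=\delta_\ell\bar y^\ell_t+\delta_\ell\tilde y^\ell_t+\eta^\ell_t$,
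where $\delta_\ell=G_\ell(\hat\theta_k)-G_\ell(\theta)$ has norm at most
$2\kappa$. The sum of $q_\ell\EXP\|\eta^\ell_t\|^2$ over the modes and times
of the episode is $2d_u\EXP e_k$. Hence the last two terms contribute at most
$C_\kappa d_u\sum_{k\le K}\EXP e_k$ in total. For the first term,
\[
 \sum_{t=\tau}^{2\tau-1}\EXP_k\|\delta_\ell\bar y^\ell_t\|^2
 \le C_\kappa\bigl(\tau\|\delta_\ell\|_F^2+\|\delta_\ell\|^2\|\bar y^\ell_\tau\|^2\bigr)
 \le C_\kappa\bigl(\tau\|\delta_\ell\|_F^2+\|\bar y^\ell_\tau\|^4/\tau\bigr).
\]
Multiply by $q_\ell$, take expectations, and sum over $\ell$ and $k$.

\emph{2) Concentration of the Gram matrix.}
We always have $L_{k+1}\le C\tau\Tr H_x$. This proves~\eqref{eq:est} if
$\tau<2d_x$, so assume $\tau\ge2d_x$. With sums over all modes and the times
of episode $k$, let
\[
 V=\sum z^\ell_t(z^\ell_t)^\top,\qquad\bar V=\EXP_kV .
\]
For a fixed $v$, we have
$v^\top z^\ell_t=a_\ell^\top y^\ell_t+\beta_\ell^\top\eta^\ell_t$ with
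$a_\ell=\alpha_\ell+G_\ell(\hat\theta_k)^\top\beta_\ell$. The current probe is
independent of the state. For $t>\tau$, the state has conditional covariance
at least $I$. Thus
\begin{equation}\label{eq:Vbar}
 \bar V\succeq\tfrac12(\tau\sI_{\hat\theta_k}+e_k\sP)\succ0,\qquad
 \tau\sI_{\hat\theta_k}\preceq2\bar V,\qquad
 \tau\sN\preceq(2e_k/d_x)\bar V,
\end{equation}
where the last inequality uses~\eqref{eq:budget}.

Conditionally, the vectors $(v^\top z^\ell_t)_{\tau\le t<2\tau}$ are Gaussian
and independent across modes. Let $\Sigma_\ell$ be their covariances. Let
$\sigma_\ell^2I$ be the probe covariance, and put
$\hat F=A_\ell(\theta)+B_\ell(\theta)G_\ell(\hat\theta_k)$. The centered
vector for mode $\ell$ is the convolution of standard Gaussian noise with
\[
 \psi_0=[0,\sigma_\ell\beta_\ell^\top],\qquad
 \psi_j=a_\ell^\top\hat F^{j-1}[I,\sigma_\ell B_\ell]\quad(j\ge1).
\]
By the Cayley--Hamilton theorem, $(\psi_j)_{j\ge1}$ satisfies a recurrence of
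order $d_x$ whose characteristic roots have modulus at most $1-1/\kappa$. The
companion matrices of such recurrences form a compact set of stable matrices.
Their powers are therefore uniformly summable, and
$\sum_j\|\psi_j\|\le C\max_{j\le d_x}\|\psi_j\|$. Young's convolution
inequality now gives
\[
 \|\Sigma_\ell\|\le\Bigl(\sum_j\|\psi_j\|\Bigr)^2
 \le\frac C\tau\sum_{j<\tau}(\tau-j)\|\psi_j\|^2=\frac C\tau\Tr\Sigma_\ell .
\]
The constant does not depend on the size of the probe.

By~\eqref{eq:gauss}, the conditional variance of $v^\top Vv$ is at most
$C(v^\top\bar Vv)^2/\tau$. Put $Z=\bar V^{-1/2}V\bar V^{-1/2}$.
Hypercontractivity and polarization give $\EXP_k\|Z-I\|^4\le C/\tau^2$. Hence
the event $\mathcal A=\{\|Z-I\|\le1/(2d)\}$ satisfies
$\PR_k(\mathcal A^c)\le C/\tau^2$. Its complement contributes at most
$C\Tr H_x/\tau$ to $\EXP L_{k+1}$.

\emph{3) Proof of~\eqref{eq:est}.}
Let $X=\bar V^{-1/2}\sum z^\ell_t(w^\ell_t)^\top$. Distinct summands are
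uncorrelated, so $\EXP_kXX^\top=d_xI_{2d}$. On $\mathcal A$ we have
$\tilde\theta-\theta=\bar V^{-1/2}Z^{-1}X$ and $\|Z^{-1}-I\|\le1/d$. For a
form $\mathsf K\succeq0$ that is fixed under the conditioning, put
$\tilde{\mathsf K}=\bar V^{-1/2}\mathsf K\bar V^{-1/2}$. Writing
$Z^{-1}=I+(Z^{-1}-I)$ gives
\[
 \EXP_k\bigl[1_{\mathcal A}
 \Tr\bigl((\tilde\theta-\theta)^\top\mathsf K(\tilde\theta-\theta)\bigr)\bigr]
 \le2d_x\Tr\tilde{\mathsf K}+\frac{4d_x}d\|\tilde{\mathsf K}\|
 \le4d_x\Tr\tilde{\mathsf K}.
\]
The form $\sN$ has rank $2d_u$. By~\eqref{eq:Vbar}, the right side is at most
$16d_ue_k$ for $\mathsf K=\tau\sN$, and at most $16dd_x$ for
$\mathsf K=\tau\sI_{\hat\theta_k}$. Moreover, every $v$ satisfies
\[
 \sum_\ell q_\ell(\|\alpha_\ell\|^2+\|\beta_\ell\|^2)
 \le2\|H_x\|\sI_{\hat\theta_k}(v)+(1+2\kappa^2)\sN(v).
\]
Applying this to the columns of $\tilde\theta-\theta$ yields
\[
 \tau\,\EXP_k[1_{\mathcal A}\|\tilde\theta-\theta\|_q^2]
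 \le C_\kappa d_ue_k+C\|H_x\| .
\]
Since $\theta\in\Theta$, we have
$\|\hat\theta_{k+1}-\theta\|_q\le2\|\tilde\theta-\theta\|_q$. Together
with~\eqref{eq:lip}, this proves~\eqref{eq:est}. \qed

\section{Proof of Lemma~\ref{lem:local}}\label{app:local}

By~\eqref{eq:kappa} and (A5), the diameter of $\Theta$ is at most $C$. Shrink
the ball in (A6) toward $\theta$. By convexity, $\mathcal C$ contains a ball
$\mathcal B(\theta_0,2r)$ with $r=c\rho$. Let
\[
 \mathcal S=\{\phi\in\mathcal B(\theta_0,r):\Gamma(\phi)\le\rho^{-2}\}.
\]
If $\mathcal S$ fills less than half of $\mathcal B(\theta_0,r)$,
then~\eqref{eq:local} holds. Assume it fills at least half.

Fix $2\le t<T$ and $\phi\in\mathcal S$. Put $\phi'=\phi+h_tv\xi^\top$, where
$h_t=c_2(t\iota+\rho^{-2})^{-1/2}$ and $c_2$ is small enough that $h_t\le r$.
Let $P,P'$ be the laws of $(x_{1:t},u_{1:t})$ under $\phi,\phi'$. Under $\phi$,
we have $y^\ell_{j+1}=F_\ell y^\ell_j+B_\ell\varepsilon^\ell_j+w^\ell_j$, so
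\[
 \sum_{j<t}\EXP_\phi\|y^\ell_j\|^2
 \le C\Bigl(t+\sum_{j<t}\EXP_\phi\|\varepsilon^\ell_j\|^2\Bigr).
\]
The vectors $a_\ell=\alpha_\ell+G_\ell(\phi)^\top\beta_\ell$ and $\beta_\ell$
have norm at most $C$. The chain rule for relative entropy gives
\[
 \mathrm{KL}(P\|P')=\frac{h_t^2}2\sum_{j<t}\sum_\ell
 \EXP_\phi(a_\ell^\top y^\ell_j+\beta_\ell^\top\varepsilon^\ell_j)^2
 \le Ch_t^2(t\iota+\Gamma(\phi))\le Cc_2^2 .
\]
For small $c_2$, Pinsker's inequality bounds the total variation distance
between $P$ and $P'$ by $1/24$.

Let $Y=\sum_\ell\|(G_\ell(\phi')-G_\ell(\phi))y^\ell_t\|^2$. Given
$(x_{1:t-1},u_{1:t-1})$, the current states are jointly Gaussian with identity
covariance. Thus $Y$ is the squared norm of a Gaussian vector, and its
conditional mean is at least $\chi h_t^2$. By~\eqref{eq:gauss} and the
Paley--Zygmund inequality, $P(Y\ge\chi h_t^2/2)\ge1/12$. This event therefore
has mass at least $1/24$ under the measure $\min\{P,P'\}$. For any input,
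\[
 \sum_\ell\|\nu^\ell_t-G_\ell(\phi)y^\ell_t\|^2
 +\sum_\ell\|\nu^\ell_t-G_\ell(\phi')y^\ell_t\|^2\ge Y/2 .
\]
It follows that $g_t(\phi)+g_t(\phi')\ge c\chi h_t^2$.

The map $\phi\mapsto\phi'$ is a translation of $\mathcal S$ into $\mathcal C$.
Integration gives $2\int_{\mathcal C}g_t\ge c\chi h_t^2\vol\mathcal S$. Summing
over $t$ proves~\eqref{eq:local}. \qed

\section{Proof of Lemma~\ref{lem:rank}}\label{app:rank}

A linear change of the state and input coordinates reduces to $Q=I$ and $R=I$.
Write $B(\lambda)=B+\lambda E$. By~\eqref{eq:ric},
\begin{equation}\label{eq:factor}
 G_j=B(\lambda_j)^\top Y_j,\qquad Y_j=-S_jF_j/\varrho_j .
\end{equation}

\emph{1) Necessity.}
If $2d_u>(m-2)d_x$, then~\eqref{eq:kernel} has more unknowns than equations.
Suppose instead that $2d_u>3d_x$. The identity
$B(\lambda)\beta(\lambda)\equiv0$ imposes $3d_x$ equations on $2d_u$ unknowns,
so it has a nonzero solution. By~\eqref{eq:factor}, this $\beta$
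solves~\eqref{eq:kernel} with $\alpha=0$. Any nonzero solution
of~\eqref{eq:kernel} has $\beta\not\equiv0$, because $m\ge2$.

\emph{2) Reduction to examples.}
The set $\mathcal U$ is open. It is connected, since scaling $(A,D)$ toward
zero preserves stabilizability, and $\mathcal U$ contains every point with
$A=D=0$. The Riccati solutions are real analytic on $\mathcal U$ by the
implicit function theorem: the linearized equation is given by the invertible
map $X\mapsto X-F_j^\top XF_j$. A nonzero analytic function on $\mathcal U$
vanishes only on a null set. Hence each full-rank condition below holds almost
everywhere once it holds at one point. For a block diagonal system, the gains
and the equations~\eqref{eq:kernel} split into blocks.

\emph{3) Three eigenvalues and $2d_u\le d_x$.}
Consider a block with two states and one input,
\[
 A+\lambda D=s\begin{bmatrix}1&\lambda\\0&0\end{bmatrix},\qquad
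 B(\lambda)=\begin{bmatrix}\lambda-\lambda_3\\0\end{bmatrix}.
\]
Let $b_j=\lambda_j-\lambda_3$ and $p_j=[1;\lambda_j]$. As $s\to0$, we have
$S_j\to I$ and $G_j/s\to-b_j(\varrho_j+b_j^2)^{-1}p_j^\top$. The second
divided difference of~\eqref{eq:kernel} eliminates $\alpha$. After division by
$-s$, it is a $2\times2$ system in $(\beta^0,\beta^1)$ whose matrix tends to
\[
 \sum_{j=1}^2\frac{b_j}{(\varrho_j+b_j^2)
 \prod_{i\le3,\,i\ne j}(\lambda_j-\lambda_i)}\,p_jp_j^\top .
\]
Both coefficients are nonzero and $p_1,p_2$ are independent, so this matrix is
invertible. For small $s>0$ we conclude that $\beta=0$, and then $\alpha=0$.
Take $d_u$ such blocks, and give the remaining states zero dynamics.

\emph{4) Four eigenvalues and $d_u\le d_x$.}
For a scalar pair $(a,b)$ with costs $(1,\varrho)$, eliminating $S$
from~\eqref{eq:ric} gives
\begin{equation}\label{eq:quad}
 \varrho ab\,G^2+(\varrho a^2-\varrho-b^2)G-ab=0 .
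\end{equation}
Its discriminant is $\delta=(\varrho(a-1)^2+b^2)(\varrho(a+1)^2+b^2)$. At
eigenvalue $\lambda_j$, the discriminant $\delta_j$ is the product of the four
factors
\[
 \sqrt{\varrho_j}\,(A+\lambda_jD\pm1)\pm\mathrm i\,(B+\lambda_jE).
\]
No two of these $4m$ factors are proportional. Hence no product of a nonempty
subset of the $\delta_j$ is a square in the field $\reals(A,B,D,E)$. By Kummer
theory~\cite[Ch.~VI, \S8]{lang}, the $2^m$ products of their square roots are
then linearly independent over that field.

On a small open set where all $a_jb_j\ne0$, equation~\eqref{eq:quad} gives
$G_j=u_j+u_j'\sqrt{\delta_j}$, with rational functions $u_j$ and $u_j'\ne0$.
Let $\Pi$ be a nonzero real polynomial of degree at most one in each variable.
Then $\Pi(G_1,\dots,G_m)\not\equiv0$: a monomial of largest degree produces a
product of square roots that no other monomial can cancel. The same is true
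with $Y_j=G_j/b_j$ in place of $G_j$.

We apply this to
\begin{equation}\label{eq:dets}
 \det[1,\lambda_j,G_j,\lambda_jG_j]_{j\le4}
 \qquad\text{and, if $m\ge5$,}\qquad
 \det[1,\lambda_j,Y_j,\lambda_jY_j,\lambda_j^2Y_j]_{j\le5}.
\end{equation}
The coefficients of $G_3G_4$ and of $Y_3Y_4Y_5$ are products of Vandermonde
determinants, and are nonzero. So neither determinant vanishes identically.
The first provides a scalar system for which~\eqref{eq:kernel} has only the
zero solution. Take $d_u$ copies, and give the remaining states zero dynamics.

\emph{5) Five eigenvalues and $d_x<d_u\le3d_x/2$.}
Consider two full-rank conditions.
\begin{itemize}
\item[(a)] If $\alpha$ is affine, $p$ is an $\reals^{d_x}$-valued polynomial
of degree at most two, and $\alpha(\lambda_j)+Y_j^\top p(\lambda_j)=0$ for
$j\le5$, then $\alpha=p=0$.
\item[(b)] If $\beta$ is affine and $B(\lambda)\beta(\lambda)\equiv0$, then
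$\beta=0$.
\end{itemize}
For (a), take $d_x$ copies of a scalar system at which the second determinant
in~\eqref{eq:dets} is nonzero, and add zero input columns. For (b), take
$A=D=0$, and let $B(\lambda)$ be block diagonal with $3d_x-2d_u$ blocks $[1]$
and $d_u-d_x$ blocks
\[
 \begin{bmatrix}\lambda&-1&0\\0&\lambda&-1\end{bmatrix}.
\]
A polynomial vector annihilated by this block is a polynomial multiple of
$[1;\lambda;\lambda^2]$, so it is affine only if it is zero.

Thus (a) and (b) each hold almost everywhere, and so they hold together almost
everywhere. Apply them with $p(\lambda)=B(\lambda)\beta(\lambda)$.
By~\eqref{eq:factor}, \eqref{eq:kernel} has only the zero solution. Additional
eigenvalues only add equations, so these cases cover~\eqref{eq:threshold}.
\qed

\section{Proof of Lemma~\ref{lem:scalar}}\label{app:scalar}

Rescale the cost and the input so that $Q=R=1$. Write $a=A+\lambda D$ and
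$b=B+\lambda E$. The gain satisfies~\eqref{eq:quad} with $\varrho=1$.

\emph{1) Coupling bounded away from zero.}
For a unit vector $v$, consider the polynomial
\[
 \Pi(\lambda)=ab(\alpha^2-\beta^2)-(a^2-1-b^2)\alpha\beta,
\]
which has degree at most four. By~\eqref{eq:quad}, its value at $\lambda_\ell$
becomes zero if $\alpha_\ell$ is replaced by $-G_\ell\beta_\ell$. Hence
$|\Pi(\lambda_\ell)|\le C|\alpha_\ell+G_\ell\beta_\ell|$,
and~\eqref{eq:hankel} gives $\sI_\theta(v)\ge cn\|\Pi\|^2$. Also
$\sN(v)\le Cn$. By compactness, it suffices to prove $\Pi\not\equiv0$ when
$(D,E)\ne(0,0)$.

Suppose $\Pi\equiv0$. Since $ab\not\equiv0$ and $v\ne0$, we must have
$\beta\not\equiv0$. Completing the square gives
\[
 \bigl(2ab\alpha-(a^2-1-b^2)\beta\bigr)^2=\beta^2\delta,\qquad
 \delta=((a-1)^2+b^2)((a+1)^2+b^2).
\]
So every complex root of $\delta$ has even multiplicity. The roots are
$\lambda_+,\bar\lambda_+,\lambda_-,\bar\lambda_-$, where $\lambda_\pm$ solves
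$a+\mathrm ib=\pm1$. Since $\lambda_+\ne\lambda_-$, either both are real or
they are conjugate to each other. In the first case, $b$ vanishes at both
points, so $b\equiv0$. In the second case, $a$ vanishes at both points, so
$a\equiv0$. Both conclusions contradict $AB\ne0$.

\emph{2) Expansion at weak coupling.}
Write $(D,E)=\epsilon(\cos\varphi,\sin\varphi)$ with
$0<\epsilon\le\epsilon_0$, where $\epsilon_0$ is small. Let $(A,B)$ range over
a compact neighborhood of the projection of $\Theta$, contained in
$\{AB\ne0\}$. Uniformly for $|\lambda|\le1$,
\begin{equation}\label{eq:expand}
 G(\lambda)=k_0+k_1\epsilon\lambda+k_2\epsilon^2\lambda^2
 +k_3\epsilon^3\lambda^3+O(\epsilon^4),
\end{equation}
where the $k_j$ are smooth functions of $(A,B,\varphi)$. In this step, each
remainder estimate also holds for the first derivatives in $(A,B,\varphi)$.

Let $\langle p,p'\rangle=n^{-1}\sum_\ell p(\lambda_\ell)p'(\lambda_\ell)$.
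By~\eqref{eq:hankel}, there are polynomials $p_2,p_3$ of degree at most three,
with bounded coefficients, such that
$\langle p_j,\lambda^i\rangle=1_{\{i=j\}}$ for $0\le i\le3$. Put
\[
 \mathcal M=
 \begin{bmatrix}\langle p_2,G\rangle&\langle p_2,\lambda G\rangle\\
 \langle p_3,G\rangle&\langle p_3,\lambda G\rangle\end{bmatrix}
 =\begin{bmatrix}k_2\epsilon^2+O(\epsilon^4)&k_1\epsilon+O(\epsilon^3)\\
 k_3\epsilon^3+O(\epsilon^4)&k_2\epsilon^2+O(\epsilon^3)\end{bmatrix}.
\]
The entries of $\mathcal M[\beta^0;\beta^1]$ are
$\langle p_j,\alpha+G\beta\rangle$. Its squared norm is therefore at most
$C\sI_\theta(v)/n$. Also $\sN(v)\le Cn\|[\beta^0;\beta^1]\|^2$. The smallest
singular value of $\mathcal M$ is at least $|\det\mathcal M|/(C\epsilon)$, so
\begin{equation}\label{eq:weak}
 \gamma_\theta\ge c\,\epsilon^6W_\epsilon^2,\qquad
 W_\epsilon:=\epsilon^{-4}\det\mathcal M=W+O(\epsilon),\qquad
 W:=k_2^2-k_1k_3 .
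\end{equation}

\emph{3) The gradient of $W$ is nonzero at its zeros.}
Extend $W$ to a homogeneous quartic in $(D,E)$. Then
$W=G''^2/4-G'G'''/6$, with derivatives taken in $\lambda$ at zero. Write
$G=\tan\psi$. By~\eqref{eq:quad}, $\cot2\psi=(a^2-b^2-1)/(2ab)$. Thus, locally
and up to an additive constant,
\[
 2\psi=\arg(a+\mathrm ib-1)+\arg(a+\mathrm ib+1).
\]
Define real numbers $s_\pm,\mu_\pm$ by
$s_\pm+\mathrm i\mu_\pm=(D+\mathrm iE)/(A+\mathrm iB\mp1)$. Differentiation
gives
\[
 \psi'=\tfrac12(\mu_++\mu_-),\qquad
 \psi''=-(s_+\mu_++s_-\mu_-),\qquad
 \psi'''=\sum_\pm(3s_\pm^2\mu_\pm-\mu_\pm^3).
\]
Substituting these expressions, we find
\[
 W=-\frac{(1+G^2)^2}6\Bigl(\psi'\psi'''-\frac32\psi''^2+2\psi'^4\Bigr)
 =\frac{(1+G^2)^2}{16}\bigl[(\mu_+^2-\mu_-^2)^2-4\mu_+\mu_-(s_+-s_-)^2\bigr].
\]
Taking imaginary parts in
$(s_\pm+\mathrm i\mu_\pm)(A+\mathrm iB\mp1)=D+\mathrm iE$ shows that
$B(s_+-s_-)=(1-A)\mu_++(1+A)\mu_-$. Since $B\ne0$, the linear map
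$(D,E)\mapsto(\mu_+,\mu_-)$ is invertible. In the coordinates
$(A,B,\mu_+,\mu_-)$, the function $W$ is thus a smooth positive multiple of
\[
 \tilde W=(\mu_+^2-\mu_-^2)^2
 -\frac{4\mu_+\mu_-}{B^2}\bigl((1-A)\mu_++(1+A)\mu_-\bigr)^2 .
\]
At a zero of $\tilde W$, we have $\partial_B\tilde W=2(\mu_+^2-\mu_-^2)^2/B$.
Suppose this also vanishes and $(D,E)\ne(0,0)$. Then $\mu_-=\pm\mu_+\ne0$, and
$\tilde W$ equals $-16\mu_+^4/B^2$ or $16A^2\mu_+^4/B^2$. Neither is zero,
which is a contradiction. By homogeneity, the radial derivative in $(D,E)$
vanishes at a zero of $W$. Hence the gradient in $(A,B,\varphi)$ is nonzero
there.

\emph{4) The volume bound.}
By compactness, finitely many boxes cover the relevant values of
$(A,B,\varphi)$, such that on each box either $|W|$ or the magnitude of one
fixed partial derivative is at least $c$. The same holds for $W_\epsilon$,
with $c/2$, when $\epsilon_0$ is small. Integrating along that coordinate
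shows that $\{|W_\epsilon|\le h\}$ has measure at most $Ch$ for all $h>0$.
By~\eqref{eq:weak},
\[
 \vol\{\theta\in\Theta:\gamma_\theta\le u,\ \epsilon\le\epsilon_0\}
 \le C\int_0^{\epsilon_0}\min\{1,\sqrt u/\epsilon^3\}\,\epsilon\,d\epsilon
 \le Cu^{1/3}.
\]
For $\epsilon>\epsilon_0$, step~1 bounds $\gamma_\theta$ below by a constant.
This proves the second assertion.

\emph{5) The lower bound on $\Lambda_T$.}
Let $(A_0,B_0,0,0)$ be an interior point of $\Theta$. The coefficient
$k_1=(1+G^2)(\mu_++\mu_-)/2$ is nonzero there for some $\varphi$. So
$|k_1|\ge c$ on an open set of values $(A,B,\varphi)$, which we can choose so
that $\theta\in\Theta$ for all small $\epsilon$.

Take $\beta(\lambda)=k_1-k_2\epsilon\lambda$. By~\eqref{eq:expand}, the
quadratic term of $G\beta$ cancels. Hence some affine $\alpha$ satisfies
$\alpha+G\beta=O(\epsilon^3)$ on $[-1,1]$. For this direction,
\[
 \sI_\theta(v)\le Cn\epsilon^6,\qquad\sN(v)\ge cn,\qquad\sP(v)\le C .
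\]
If $\epsilon\le c\,(nT)^{-1/12}$, then
$\Lambda_T(\theta)\ge f(C\epsilon^6,c\sqrt{nT})\ge c\sqrt{nT}$. These
parameters have volume at least $c\,(nT)^{-1/6}$. \qed

\end{document}
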